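# Limits of Acceleration For Policy Gradient Methods With Closed Policy Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhandari and Russo showed that the policy gradient objective is gradient dominated whenever the policy class is closed under policy improvement and the single-period improvement problem is convex. Gradient descent then has error $O(1/N)$ after $N$ steps, while a convex objective would allow $O(1/N^2)$. This work shows that the optimal rate is neither of these. We construct two-period problems, each solved by one step of policy iteration, on which every randomized algorithm using exact derivatives of the objective has worst-case error $\Omega(N^{-4/3})$. When the cost-to-go functions are smooth and the parameter constraints are inactive, we give a deterministic first-order method that attains $N^{-4/3}$ up to logarithms, for every discount factor.

## 1 Introduction

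Policy gradient methods minimize the expected discounted cost $\ell(\theta)$ of a parameterized policy by local search. Although $\ell$ is rarely convex, these methods find optimal policies in several classical control problems (Fazel et al., 2018; Agarwal et al., 2021). Bhandari and Russo (2024) traced this success to the single-period problem solved by policy iteration. If that problem is convex and its solution stays in the policy class, then $\ell$ is gradient dominated.

For convex functions, gradient descent is far from optimal: momentum turns an error of order $1/N$ into $1/N^2$. It is natural to ask how much of this speedup passes from the single-period problem to $\ell$. The question arises already with two periods.

**Example 1.** Let $\Theta\subset\mathbb R^d$ be a closed ball, which is also the action set. The states are a start state $s_0$, the points of $\Theta$, and a costless absorbing state $\bot$. In state $s_0$, action $a$ is free and leads to the state $a$. In a state $s\in\Theta$, action $a$ costs $G(s,a)$ and leads to $\bot$. The policy $\pi_\theta$ plays $\theta$ in every state.

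If $G$ is convex in each argument separately, every policy improvement problem is convex. The cost from $s_0$ is proportional to $G(\theta,\theta)$, which need not be convex.

### 1.1 Our Contribution

We determine the exponent of the optimal rate. Let $L$ be a smoothness constant, $R$ the radius of the initial sublevel set, and $\epsilon$ the target accuracy. With the discount factor and concentrability coefficient held fixed, the query complexities compare as follows.

| | Lower bound | Upper bound |
|---|---|---|
| From earlier work | $(LR^2/\epsilon)^{1/2}$ | $LR^2/\epsilon$ |
| This paper | $(LR^2/\epsilon)^{3/4}$ | $(LR^2/\epsilon)^{3/4}\log^{3/2}(LR^2/\epsilon)$ |

Theorem 1, the lower bound, shows that the guarantees of Bhandari and Russo cannot be improved to the convex rate by any choice of optimizer. The hard problems are otherwise as favorable as their framework allows. Closure holds at every state, all $Q$-functions are convex in the action, and the gradient dominance constant equals that of a convex function.

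Theorem 2, the upper bound, uses a consequence of closure that is stronger than gradient dominance. At a policy with optimality gap $\epsilon$, the direction of the policy iteration update is a descent direction throughout a ball of radius about $\sqrt{\epsilon/L}$. Acceleration is possible within such a ball. The hard problems force an algorithm to search for a new direction each time it has moved about this far.

### 1.2 Limited scope of this work

Our algorithms see the problem only through $\ell$ and its derivatives. The lower bound does not apply to methods that inspect the model or query $Q$-functions at chosen states. Its dimension grows polynomially in $LR^2/\epsilon$, as is usual for such bounds.

The upper bound assumes smoothness from every initial state and inactive constraints. These assumptions only strengthen the lower bound, but the upper bound does not cover optima on the boundary of the parameter set. We do not claim that its dependence on the horizon or the concentrability coefficient is sharp.

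### 1.3 Related Literature

**Rates for policy gradient methods.** Theorem 2, Corollary 1 and Lemma 3 of Bhandari and Russo (2024) give the rate $N^{-1/2}$ when the single-period objective is convex. Xiao (2022) showed that gradient dominance of this kind yields $N^{-1}$, and Sherman et al. (2025) extended that rate to non-Euclidean methods. We know of no faster guarantee for general closed classes. Chen et al. (2024) obtain $\tilde O(N^{-2})$ for tabular softmax policies by showing that the iterates eventually enter a nearly concave region. Their argument is specific to that parameterization.

**Lower bounds in reinforcement learning.** Mei et al. (2020), Li et al. (2023), and Barua and Khodadadian (2026) prove iteration lower bounds for particular algorithms. The bounds of Paczolay et al. (2026) and Cesani et al. (2026) cover broad classes of algorithms, but rely on sampling noise. Ours holds for all algorithms and exact derivatives.

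**Oracle complexity of optimization.** Smooth convex minimization takes order $\epsilon^{-1/2}$ queries (Nemirovski and Yudin, 1983; Nesterov, 2004), which is the earlier lower bound in the table. Acceleration extends to quasar-convex functions (Hinder et al., 2020) and fails for general Polyak–Łojasiewicz functions (Yue et al., 2023).

Our construction borrows Nesterov's chain, the idea of combining convex chains with non-convex terms (Carmon et al., 2021), and the use of dead zones and random rotations (Woodworth and Srebro, 2016). The new difficulty is to obtain a hard function while preserving exact closure and convexity of every $Q$-function.

Lemma 6 is a lower bound on the subgradients of Goldstein (1977). Davis and Jiang (2022) use an inequality of this type in nonsmooth optimization. Our descent routine combines Nemirovski and Yudin's search along the sum of past gradients with a bisection like those of Hinder et al. (2020) and Jordan et al. (2023). Cutkosky et al. (2023) obtain a corresponding rate for Goldstein stationarity when the Hessian is Lipschitz.

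## 2 Problem formulation

We use the setting of Bhandari and Russo (2024): a Markov decision process with bounded costs, discount factor $\gamma\in(0,1)$, initial distribution $\rho$, and the usual measurable selection assumption. Policies $\pi_\theta$ are indexed by a closed convex set $\Theta\subset\mathbb R^d$ containing $0$.

**Notation.** Write $J_\theta$, $P_\theta$ and $T_\theta$ for the cost-to-go function, transition operator and Bellman operator of $\pi_\theta$. Write $J^*$ for the optimal cost-to-go and $T$ for the Bellman optimality operator. We abbreviate $\int f\,d\nu$ as $\nu f$. Inequalities between functions are pointwise, and $\|\cdot\|$ is the Euclidean or operator norm. The letter $C$ denotes an absolute constant that may change from line to line.

**Loss function and single-period objective.** Define
$$
\ell(\theta)=(1-\gamma)\rho J_\theta,\qquad
\eta_\theta=(1-\gamma)\sum_{t\ge0}\gamma^t\rho P_\theta^t,\qquad
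\mathcal B_\theta(\theta')=\eta_\theta T_{\theta'}J_\theta ,
$$
and let $\ell^*=(1-\gamma)\rho J^*$. Note that $\eta_\theta\ge(1-\gamma)\rho$.

**Concentrability.** We assume that a number $K\ge1$ satisfies
$$
\rho(J_\theta-J^*)\le K\,\rho(J_\theta-TJ_\theta)\qquad\text{for all }\theta\in\Theta. \tag{1}
$$
Equivalently, $K\ge\kappa_\rho/(1-\gamma)$, where $\kappa_\rho$ is the effective concentrability coefficient of Bhandari and Russo.

**Algorithms.** An algorithm knows $\Theta$ and the constants $L,R,\gamma,K$. It adaptively queries points $\theta\in\Theta$, receives $\ell(\theta)$ and $\nabla\ell(\theta)$, and outputs a point $\hat\theta\in\Theta$. It may be randomized.

## 3 General results

### 3.1 Conditions on the policy class

The first three conditions are those under which Bhandari and Russo prove gradient dominance of degree one. We state differentiability through the resulting policy gradient formula, and we require closure at every state.

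**Condition 0 (Differentiability).** The functions $\ell$ and $\mathcal B_\theta$ are differentiable, and $\nabla\ell(\theta)=\nabla\mathcal B_\theta(\theta)$ for every $\theta\in\Theta$.

**Condition 1 (Closure under policy improvement).** For every $\theta\in\Theta$, some $\theta^+\in\Theta$ satisfies $T_{\theta^+}J_\theta=TJ_\theta$.

**Condition 2 (Convexity).** Every $\mathcal B_\theta$ is convex on $\Theta$.

The other two conditions fix the scale of the problem.

**Condition 3 (Smoothness).** For every state $s$, the function $\theta\mapsto(1-\gamma)J_\theta(s)$ is $L$-smooth on $\Theta$, meaning that its gradient is $L$-Lipschitz.

**Condition 4 (Inactive constraints).** The set $\Theta_0=\{\theta\in\Theta:\ell(\theta)\le\ell(0)\}$ lies in the ball of radius $R$ about $0$. Every point within distance $\sqrt{(\ell(0)-\ell^*)/L}$ of $\Theta_0$ belongs to $\Theta$.

Condition 3 says that $\ell$ is $L$-smooth whatever the initial distribution. If $\Theta_0$ is a compact subset of the interior of $\Theta$, Condition 4 holds for large enough $L$ and $R$. Let $\mathcal P(L,R,\gamma,K)$ be the class of problems satisfying (1) and Conditions 0–4.

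### 3.2 The optimal rate

**Theorem 1 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le cLR^2$, and consider any randomized algorithm that makes at most*
$$
c\,(LR^2/\epsilon)^{3/4}
$$
*queries. There is an instance of Example 1 in $\mathcal P(L,R,\tfrac12,1)$ on which $\ell(\hat\theta)-\ell^*>\epsilon$ with probability at least $3/4$. This remains true if each query returns the derivatives of $\ell$ of all orders.*

*The instance has dimension polynomial in $LR^2/\epsilon$. Its $Q$-functions are convex in the action, some optimal policy satisfies $\|d\eta_{\pi^*}/d\rho\|_\infty\le3$, and every $\pi_\theta$ has an optimal policy as a policy iteration update.*

**Theorem 2 (Upper bound).** *Let $0<\epsilon\le LR^2/4$. There is a deterministic algorithm that, on every problem in $\mathcal P(L,R,\gamma,K)$, finds $\hat\theta$ with $\ell(\hat\theta)-\ell^*\le\epsilon$ using at most*
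$$
\frac{CK^2}{1-\gamma}\Big(\frac{LR^2}{\epsilon}\Big)^{3/4}\log^{3/2}\frac{LR^2}{\epsilon}
$$
*queries.*

Sections 4 and 5 prove these theorems in turn.

## 4 A hard two-period problem

### 4.1 Closure in Example 1

We first reduce Conditions 0–2 to three properties of the cost.

**Lemma 1.** *In Example 1, let $G\ge0$ be $C^\infty$ and convex in each argument. Suppose that $Z\subset\Theta$ and $s^*\in\Theta$ satisfy:*

1. *$G(s,z)\le G(s,a)$ for all $z\in Z$ and $s,a\in\Theta$.*
2. *For every $\theta\in\Theta$, some $z\in Z$ has $G(z,\theta)=0$.*
3. *$G(s^*,\cdot)=0$.*

*Take $\gamma=1/2$, and let $\rho$ be uniform on $\{s_0,s^*,\bot\}$. Then $\ell(\theta)=G(\theta,\theta)/12$ and $\ell^*=0$. Conditions 0–2 hold, (1) holds with $K=1$, and the three properties in the last sentence of Theorem 1 hold.*

*Proof.* The $Q$-function of $\pi_\theta$ is
$$
Q_\theta(s_0,a)=\tfrac12G(a,\theta),\qquad Q_\theta(s,a)=G(s,a)\quad(s\in\Theta),
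$$
which is convex in $a$. The costless states $s^*$ and $\bot$ contribute nothing to either objective, so
$$
\ell(\theta)=\tfrac1{12}G(\theta,\theta),\qquad \mathcal B_\theta(a)=\tfrac1{12}\big[G(a,\theta)+G(\theta,a)\big].
$$
This gives Conditions 0 and 2.

Given $\theta$, choose $z$ by property 2. It minimizes $Q_\theta(s_0,\cdot)$, and by property 1 it minimizes every other $Q_\theta(s,\cdot)$. Hence $T_zJ_\theta=TJ_\theta=J^*$, which gives Condition 1 and $K=1$. Since $G(z,z)\le G(z,\theta)=0$, the policy $\pi_z$ is optimal.

Finally, the policy that plays $s^*$ at $s_0$ and $z$ elsewhere is also optimal. It never leaves the support of $\rho$, so its occupancy density is at most $3$. ∎

### 4.2 Junctions

The cost will consist of $m$ convex chains, called *links*, joined end to end by non-convex *junctions*. Fix an integer $k\ge2$ and set $m=k^2$.

Let $H$ be the convolution of $u\mapsto(u-1)_+$ with an even $C^\infty$ probability density supported on $[-1,1]$. Then $H$ is smooth, convex and nondecreasing, with bounded first and second derivatives. It satisfies
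$$
H(u)=0\ \ (u\le0),\qquad H(u)=u-1\ \ (u\ge2),\qquad (u-1)_+\le H(u)\le u_+ .
$$
For $x\in\mathbb R^2$, put
$$
U(x)=H(4-x_1),\qquad W(x)=H(x_1-4),\qquad A(x)=H(x_2+3).
$$
All three functions vanish at $x^\circ=(4,-3)$. For $p=(v,h)$ and $q=(v',h')$ in $\mathbb R^2\times\mathbb R^2$, define
$$
\Gamma(p,q)=A(x)U(y)+U(x)A(y)+W(x)W(y),\qquad x=v+h,\quad y=v'-h'. \tag{2}
$$

The function $\Gamma$ is nonnegative and convex in each argument. Its diagonal $\Gamma(p,p)$ is even in $h$, so gradients taken at $h=0$ do not reveal the $h$ directions. A random perturbation could break this symmetry. The next lemma prevents that by making the diagonal exactly flat near $h=0$. Its proof is in Appendix A.

**Lemma 2.** *There are an absolute constant $c_0\in(0,1]$ and a $C^\infty$ function $\varphi\ge0$ on $\mathbb R^4\times\mathbb R^4$ such that, with $\delta=c_0/m^2$, the following hold for $\|p\|,\|q\|\le220m$.*

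*(a) The function $\varphi$ is convex in each argument, $\varphi\ge\Gamma-3$, and $\varphi=0$ wherever $\Gamma=0$.*

*(b) $\|\nabla\varphi(p,q)\|\le C(1+\|p\|+\|q\|)$ and $\|\nabla^2\varphi(p,q)\|\le Cm$.*

*(c) If $p=(v,h)$ and $\|h\|\le\delta$, then $\varphi(p,p)$ does not depend on $h$. If also $\|v\|\le\delta$, then $\varphi(p,p)=10-4v_1+6v_2$.*

### 4.3 The cost function

Link $j\in\{1,\dots,m\}$ has variables $w_{j,0},\dots,w_{j,k}$. Its *input* is $\xi_j=w_{j,0}$ and its *output* is $\zeta_j=w_{j,k}$. A vector $a\in\mathbb R^n$, where $n=m(k+1)+2(m-1)$, lists the blocks
$$
\big(\xi_j,\ w_{j,1}/\sqrt k,\ \dots,\ w_{j,k-1}/\sqrt k,\ \zeta_j\big),\qquad j=1,\dots,m,
$$
in order, followed by $h_1,\dots,h_{m-1}\in\mathbb R^2$. Junction $j<m$ reads the four coordinates $p_j(a)=((\zeta_j,\xi_{j+1}),h_j)$. Different junctions read disjoint coordinates.

With $w,\xi,\zeta$ denoting the variables of the first argument $a$, define
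$$
\begin{aligned}
D(a)&=\sum_{j=1}^m\frac1k\sum_{i=1}^kH\big(k(w_{j,i-1}-w_{j,i})-1\big)^2,\\
S(a,b)&=38m-6\xi_1+\sum_{j=1}^{m-1}\Big[\varphi\big(p_j(a),p_j(b)\big)+4\zeta_j-6\xi_{j+1}\Big],\\
F(a,b)&=D(a)+m\,H\big(S(a,b)/m\big).
\end{aligned}
$$

The linear terms reward moving a whole link forward. The products of $A$ and $U$ cancel the reward for link $j+1$ until the output of link $j$ has moved. The product of the two $W$ terms stops link $j$ soon afterward. A gradient method must therefore work through the links one at a time. Policy iteration avoids the stop by moving $h$ together with $v$, which leaves $y=v-h$ unchanged.

The next two lemmas make these claims precise. In both, all arguments lie in the ball of radius $220m$.

**Lemma 3 (Convexity, smoothness and closure).** *The function $F\ge0$ is convex in each argument, $\|\nabla^2F\|\le Cm$, and $F(0,0)\le48m$. It has properties 1–3 of Lemma 1, with $Z$ and $s^*$ in the ball of radius $100m$.*

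*Proof.* Convexity follows from Lemma 2(a), because $H$ and $H^2$ are convex and nondecreasing. By Lemma 2(c), $F(0,0)\le S(0,0)\le48m$.

*Smoothness.* The function $H^2$ has bounded second derivative. The second derivative of $D$ along a unit vector with link variables $\dot w$ is therefore at most
$$
Ck\sum_{j,i}(\dot w_{j,i-1}-\dot w_{j,i})^2\le Ck^2=Cm .
$$
Since junctions read disjoint coordinates, Lemma 2(b) gives $\|\nabla^2S\|\le Cm$ and
$$
\|\nabla S\|^2\le C(m+\|a\|^2+\|b\|^2)\le Cm^2.
$$
The Hessian of $mH(S/m)$ is $H'\nabla^2S+m^{-1}H''\nabla S\nabla S^\top$, so its norm is also at most $Cm$.

*The set $Z$.* Let $z^0$ have every $\xi_j=-3$, every $\zeta_j=4$, and all other coordinates zero. Obtain $z^j$ from $z^0$ by adding $36m$ to:

- each of $w_{j,0},\dots,w_{j,k}$;
- the first entry of $h_j$, if $j<m$;
- the second entry of $h_{j-1}$, if $j>1$.

Set $Z=\{z^1,\dots,z^m\}$. The scaling of the interior coordinates gives $\|z^j\|\le5\sqrt m+36\sqrt5\,m\le100m$.

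The variables of $z^j$ are nondecreasing along every link, so $D(z^j)=0$. The affine part of $S$, meaning $S$ without its $\varphi$ terms, is at most $(38+18+16)m=72m$ at $z^0$. Moving to $z^j$ lowers it by at least $(6-4)\cdot36m$. Therefore
$$
F(z^j,b)=0\quad\text{whenever }\Gamma\big(p_i(z^j),p_i(b)\big)=0\text{ for all }i. \tag{3}
$$

*Property 1.* At every junction, $z^j$ has $v-h=x^\circ$. Hence all the nonnegative terms $\varphi(p_i(a),p_i(z^j))$ vanish, and $z^j$ minimizes $F(a,\cdot)$ for every $a$.

*Property 2.* Given $b$, let $y^i$ be its value of $v-h$ at junction $i$. Let $j$ be the first index with $y^j_1\le4$, or $j=m$ if there is none. Then $W(y^j)=0$ if $j<m$, and $U(y^{j-1})=0$ if $j>1$.

Now consider the value $x=v+h$ for $z^j$. At junction $j$, only $W(x)$ is nonzero, and in (2) it is multiplied by $W(y^j)$. At junction $j-1$, only $A(x)$ is nonzero, and it is multiplied by $U(y^{j-1})$. At all other junctions $x=x^\circ$. Thus (3) gives $F(z^j,b)=0$.

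*Property 3.* Let $s^*$ be $z^1$ with the signs of its $h$ coordinates reversed. This changes neither $D$ nor the affine part of $S$, and it makes $x=x^\circ$ at every junction. Hence $F(s^*,\cdot)=0$. ∎

Call $a$ *$i$-small* if $|a_l|<\delta/2$ for all $l\ge i$. Let $a^{\le i}$ be $a$ with all coordinates after the $i$th set to zero. The index of the last input $\xi_m$ is
$$
i^*=(m-1)(k+1)+1\ge k^3+1.
$$

**Lemma 4 (One coordinate per query).** *If $a$ is $i$-small and $i\le i^*$, then $F(a,a)=F(a^{\le i},a^{\le i})\ge2m$.*

*Proof.* Each term of $D$ involves two consecutive coordinates. If both indices are at most $i$, truncation does not affect the term. Otherwise both are at least $i$. The term then vanishes before and after truncation, because $k^{3/2}\delta\le1$.

Every $h_j$ has norm at most $\delta$. By Lemma 2(c), the $j$th bracket of $S(a,a)$ depends only on the consecutive coordinates $\zeta_j,\xi_{j+1}$. Either truncation changes neither of them, or both have index at least $i$. In the second case the bracket equals $10$ before and after truncation. This proves the equality.

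For the inequality, Jensen's inequality shows that link $j$ contributes at least
$$
H(\xi_j-\zeta_j-1)^2\ge(\xi_j-\zeta_j-2)_+^2
$$
to $D$. Evaluating the junction at $h_j=0$ and keeping only the $W$ terms of (2) gives $\varphi(p_j,p_j)\ge(\zeta_j-5)_+^2-3$. Since $F\ge D+S-m$,
$$
F(a,a)\ge37m-6\xi_m+\sum_{j<m}\Big[(\xi_j-\zeta_j-2)_+^2-6(\xi_j-\zeta_j)+(\zeta_j-5)_+^2-2\zeta_j-3\Big].
$$
For all real $u$, we have $(u-2)_+^2-6u\ge-21$ and $(u-5)_+^2-2u\ge-11$. Also $|\xi_m|\le1$. Hence $F(a,a)\ge37m-6-35(m-1)\ge2m$. ∎

### 4.4 Proof of Theorem 1

**Embedding.** Let $R_0=110m$ and $d=n+\lceil64n^2R_0^2/\delta^2\rceil$. Let $\Theta\subset\mathbb R^d$ be the ball of radius $2R_0$ about $0$. For a matrix $V$ with orthonormal columns $u_1,\dots,u_n$, set
$$
G(s,a)=F(V^\top s,V^\top a)+H(\|s\|-100m)^2 .
$$
The added term is smooth and convex, has Hessian of norm at most $C$, and vanishes on the ball of radius $100m$. By Lemma 3, Lemma 1 applies with $VZ$ and $Vs^*$. Condition 3 holds with $L_0=C_1m$ for an absolute constant $C_1\ge1$.

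If $\ell(\theta)\le\ell(0)$, then $(\|\theta\|-100m-1)_+^2\le48m$, so $\|\theta\|\le R_0$. Since $\sqrt{\ell(0)/L_0}\le2$, Condition 4 holds as well. The problem belongs to $\mathcal P(L_0,R_0,\tfrac12,1)$.

**Random rotation.** Draw $V$ uniformly at random and fix the algorithm's random seed. We may assume it makes exactly $N=k^3$ queries, and we regard its output as point $N+1$. Define
$$
\ell_i(\theta)=\tfrac1{12}\Big[F\big((V^\top\theta)^{\le i},(V^\top\theta)^{\le i}\big)+H(\|\theta\|-100m)^2\Big].
$$
This function depends on $V$ only through $u_1,\dots,u_i$.

Consider a simulated run in which query $i$ is answered using $\ell_i$. Its $i$th point $\theta_i$ is a function of $u_1,\dots,u_{i-1}$. Conditionally on those columns, each $u_l$ with $l\ge i$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Markov's inequality gives
$$
\mathbb P\big(|\langle u_l,\theta_i\rangle|\ge\delta/2\big)\le\frac{16R_0^2}{\delta^2(d-n)}\le\frac1{4n^2}.
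$$
By a union bound, with probability at least $3/4$ the vector $V^\top\theta_i$ is $i$-small for every $i\le N+1$.

Being $i$-small is an open condition. On this event, Lemma 4 shows that $\ell=\ell_i$ on a neighborhood of $\theta_i$ in $\Theta$, so all their derivatives at $\theta_i$ agree. By induction, the real and simulated runs coincide. Since $N+1\le i^*$, Lemma 4 also gives $\ell(\hat\theta)-\ell^*\ge m/6$.

Averaging over seeds shows that, for some fixed $V$, this conclusion holds with probability at least $3/4$.

**Scaling.** Replace $G(s,a)$ by $\alpha G(R_0s/R,R_0a/R)$ on the ball of radius $2R$, where $\alpha=LR^2/(L_0R_0^2)$. The new problem belongs to $\mathcal P(L,R,\tfrac12,1)$. The bound on its gap after $k^3$ queries becomes
$$
\frac{\alpha m}{6}=\frac{LR^2}{6\cdot110^2\,C_1k^4}.
$$
Choose the largest $k$ for which this exceeds $\epsilon$. If $c$ is small enough, then $k\ge2$ and $k^3\ge c(LR^2/\epsilon)^{3/4}$. The dimension is polynomial in $k$. ∎

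## 5 Acceleration under closure

We now consider an arbitrary problem in $\mathcal P(L,R,\gamma,K)$. Our algorithm never increases $\ell$, so we may assume $\ell(0)>\ell^*$. Write
$$
\Delta_\theta=(1-\gamma)(J_\theta-J^*),\qquad \Lambda(\beta)=3+\log(LR^2/\beta).
$$
Then $\Delta_\theta\ge0$ and $\rho\Delta_\theta=\ell(\theta)-\ell^*$.

### 5.1 Descent directions that persist

We need to control $\Delta_\theta$ on states visited by suboptimal policies, which $\rho$ need not cover. The Bellman inequalities provide this control at a logarithmic cost.

**Lemma 5.** *For every $\theta\in\Theta$:*

*(a) $\gamma P_z\Delta_\theta\le\Delta_\theta$ for $z\in\{\theta,\theta^+\}$.*

*(b) $\Delta_\theta\le\frac L2(\|\theta\|+R)^2$. In particular, $\ell(0)-\ell^*\le LR^2/2$.*

*(c) If $\|\theta\|\le2R$, $0<\beta\le LR^2/2$ and $\rho\Delta_\theta\le2\beta$, then $\eta_\theta\Delta_\theta\le2\beta\Lambda(\beta)$.*

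*Proof.* (a) For either choice of $z$, we have $T_zJ_\theta\le J_\theta$ and $T_zJ^*\ge J^*$. Subtract the second inequality from the first.

(b) Monotonicity of Bellman operators gives $J_{\theta^+}\le TJ_\theta\le J_\theta$. Policy iteration started at $0$ therefore stays in the compact set $\Theta_0$, and its cost-to-go functions converge to $J^*$. A limit point $\theta^*\in\Theta_0$ has $\Delta_{\theta^*}=0$ at every state.

By Condition 4, $\theta^*$ is an interior minimizer of each function $\theta\mapsto\Delta_\theta(s)$, so all their gradients vanish there. Smoothness gives $\Delta_\theta\le\frac L2\|\theta-\theta^*\|^2$.

(c) Put $M=9LR^2/2$. Parts (a) and (b) give $\rho(\gamma P_\theta)^t\Delta_\theta\le\min\{2\beta,\gamma^tM\}$. Splitting the sum that defines $\eta_\theta$ at $t_0=\lceil\log(M/(2\beta))/(1-\gamma)\rceil$ gives
$$
\eta_\theta\Delta_\theta\le2\beta(1-\gamma)t_0+\gamma^{t_0}M\le2\beta\Big(2+\log\frac M{2\beta}\Big)\le2\beta\Lambda(\beta).\qquad∎
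$$

The next lemma is the strengthening of gradient dominance described in the introduction. For $0<\beta\le LR^2/2$, set
$$
\sigma(\beta)=\frac{\beta}{4KR},\qquad r(\beta)=\frac{1-\gamma}{20K\Lambda(\beta)}\sqrt{\frac\beta L}. \tag{4}
$$

**Lemma 6.** *Suppose $x\in\Theta_0$ and $\ell(x)-\ell^*\ge\beta>0$. There is a vector $u$ with $\|u\|\le1$ such that*
$$
\langle\nabla\ell(\theta),u\rangle\ge\sigma(\beta)\qquad\text{whenever }\|\theta-x\|\le r(\beta).
$$

*Proof.* Both quantities in (4) increase with $\beta$, so we may take $\beta=\ell(x)-\ell^*$. Write $\Lambda=\Lambda(\beta)$ and $r(\beta)=\lambda\tau$, where
$$
\tau=\sqrt{\beta/L}\le R,\qquad \lambda=\frac{1-\gamma}{20K\Lambda}\le\frac12 .
$$

*The cost-to-go changes little near $x$.* By Condition 4, the ball of radius $\tau$ about $x$ lies in $\Theta$. Any nonnegative $L$-smooth function $f$ on that ball satisfies $0\le f(x)-\tau\|\nabla f(x)\|+L\tau^2/2$. It follows that $\|\nabla f\|\le(f(x)+\beta)/\tau$ on the ball of radius $\tau/2$.

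Apply this to each $\theta\mapsto\Delta_\theta(s)$ and to $\ell-\ell^*$. For $\|\theta-x\|\le\lambda\tau$, we obtain
$$
|\Delta_\theta-\Delta_x|\le\lambda(\Delta_x+\beta),\qquad |\langle\nabla\ell(\theta),\theta-x\rangle|\le2\lambda\beta. \tag{5}
$$
In particular, $\rho\Delta_\theta\le2\beta$ and $\Delta_x+\beta\le2(\Delta_\theta+\beta)$. Lemma 5(c) now gives
$$
\eta_\theta(\Delta_x+\beta)\le2\beta(2\Lambda+1). \tag{6}
$$

*The update at $x$ also improves $\theta$.* Let $z=x^+$, which lies in $\Theta_0$. By closure, (5) and Lemma 5(a),
$$
\begin{aligned}
J_\theta-T_zJ_\theta&=(J_x-TJ_x)+(I-\gamma P_z)(J_\theta-J_x)\\
&\ge(J_x-TJ_x)-\frac{2\lambda}{1-\gamma}(\Delta_x+\beta).
\end{aligned}
$$
Since $J_x\ge TJ_x$ and $\eta_\theta\ge(1-\gamma)\rho$, inequality (1) gives $\eta_\theta(J_x-TJ_x)\ge\beta/K$. Integrating against $\eta_\theta$ and using Conditions 0 and 2 with (6) yields
$$
\langle\nabla\ell(\theta),\theta-z\rangle\ge\mathcal B_\theta(\theta)-\mathcal B_\theta(z)\ge\frac\beta K-\frac{\lambda\beta(8\Lambda+4)}{1-\gamma}.
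$$
The second part of (5), together with $\Lambda\ge3$, then gives
$$
\langle\nabla\ell(\theta),x-z\rangle\ge\frac\beta K-\frac{10\lambda\beta\Lambda}{1-\gamma}=\frac\beta{2K}.
$$
Take $u=(x-z)/(2R)$. ∎

### 5.2 An accelerated descent step

The following routine makes use of $u$ without knowing it.

**Descend$(x_0,\sigma,r)$.** Set $p_0=0$ and $I=\lceil\sqrt{Lr/\sigma}\,\rceil$. For $i=0,\dots,I-1$:

1. If $p_i=0$, set $y_i=x_i$ and go to step 3. Otherwise, let $\hat p=p_i/\|p_i\|$ and $\phi(t)=\ell(x_i-t\hat p)+\sigma t/8$. If $\phi(r)\le\phi(0)$, return $x_i-r\hat p$.
2. Starting from $[a,b]=[0,r]$, bisect while maintaining $\phi(a)\le\phi(0)<\phi(b)$, until $b-a\le\sigma/(8L)$. Set $y_i=x_i-a\hat p$.
3. Set $g_i=\nabla\ell(y_i)$, $x_{i+1}=y_i-g_i/L$ and $p_{i+1}=p_i+g_i$.

After the loop, return $x_I$. If any prescribed point lies outside $\Theta$, abort and return $x_0$.

The returned point never has greater loss than $x_0$. The routine uses at most $CI\log(2+Lr/\sigma)$ queries.

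**Lemma 7.** *Suppose $x_0\in\Theta_0$ and $\ell(x_0)-\ell^*\ge\beta$. With $\sigma,r$ as in (4), Descend decreases $\ell$ by at least $\sigma r/8$.*

*Proof.* We first check that the routine does not abort. Line search points lie within $r$ of $\Theta_0$, so they lie in $\Theta$. Along a gradient step, smoothness keeps the point in $\Theta_0$ for as long as it remains in $\Theta$. Since $\Theta_0$ has positive distance from the complement of $\Theta$, the step never leaves $\Theta_0$.

Suppose the decrease is less than $\sigma r/8$. Then the routine does not return in step 1.

A line search move of length $t$ decreases $\ell$ by at least $\sigma t/8$. A gradient step has length $\|g_i\|/L$ and decreases $\ell$ by at least $\|g_i\|^2/(2L)$. If $\|y_i-x_0\|\le r$, Lemma 6 gives $\|g_i\|\ge\sigma$, so this step also gains at least $\sigma/8$ per unit length.

By induction, the path followed has length less than $r$. Every $g_i$ therefore satisfies $\langle g_i,u\rangle\ge\sigma$, and
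$$
\bar p:=\max_{i\le I}\|p_i\|\ge I\sigma,\qquad \sum_{i<I}\|g_i\|^2\le\frac{L\sigma r}4 .
$$

At the end of a bisection, $\phi(b)>\phi(a)$. The mean value theorem and smoothness give $\phi'(a)\ge-\sigma/8$, which means $\langle g_i,p_i\rangle\le\sigma\|p_i\|/4$. This also holds when $p_i=0$. Expanding $\|p_i+g_i\|^2$ and summing gives
$$
\bar p^{\,2}\le\frac{I\sigma\bar p}2+\frac{L\sigma r}4\le\frac{\bar p^{\,2}}2+\frac{L\sigma r}4 .
$$
Hence $I^2\le Lr/(2\sigma)$, contradicting the choice of $I$. ∎

### 5.3 Proof of Theorem 2

Start at $0$ and process the levels $\beta=LR^2/4,\,LR^2/8,\dots$, ending with the first level at most $\epsilon$. At each level, call Descend repeatedly with the parameters (4). Move to the next level when a call decreases $\ell$ by less than $\sigma r/8$.

By Lemma 7, the gap is below $\beta$ at the end of the level, so the final point is $\epsilon$-optimal. At the start of each level the gap is at most $2\beta$; for the first level this is Lemma 5(b).

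Write $X=LR^2/\beta$ and $\Lambda=\Lambda(\beta)$. The number of calls at this level is at most
$$
1+\frac{16\beta}{\sigma r}\le\frac{CK^2\Lambda\sqrt X}{1-\gamma}.
$$
Since $Lr/\sigma=(1-\gamma)\sqrt X/(5\Lambda)$, each call uses at most $CX^{1/4}\Lambda^{1/2}$ queries. The level therefore costs at most $CK^2(1-\gamma)^{-1}X^{3/4}\Lambda^{3/2}$ queries. The values of $X$ double and end below $2LR^2/\epsilon$, so summing over levels proves the theorem. ∎

## 6 Conclusion

Under closure, smoothness and inactive constraints, a convex single-period objective makes the optimal rate $N^{-4/3}$ up to logarithms. The two proofs arrive at this exponent in the same way. An algorithm passes through about $(LR^2/\epsilon)^{1/2}$ regions, and spends about $(LR^2/\epsilon)^{1/4}$ queries finding a descent direction in each. We have not determined the optimal rate for strongly convex single-period objectives, nor whether stronger coverage assumptions restore the convex rate.

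## A Omitted proofs

**Proof of Lemma 2.** We first flatten the diagonal, then restore convexity, and finally restore the zeros of $\Gamma$. The constants below do not depend on $m$ or on $\delta\in(0,1]$.

The functions $A,U,W$ grow at most linearly and have bounded first and second derivatives. Hence, on all of $\mathbb R^8$,
$$
\|\nabla\Gamma(p,q)\|+\|\nabla^2\Gamma(p,q)\|\le C(1+\|p\|+\|q\|). \tag{7}
$$
The remaining estimates are for $\|p\|,\|q\|\le220m$.

*Step 1: Flattening the diagonal.* In dimensions two and four, fix a smooth cutoff $\chi$ that equals $1$ on the unit ball and $0$ outside the ball of radius $2$. For $p=(v,h)$, let $f(v,h)=\Gamma(p,p)$ and define
$$
E(p)=\chi(h/\delta)\big[f(v,0)-f(v,h)\big]+2\chi(v/\delta)\,v_1v_2 .
$$
Formula (2) is symmetric in $x$ and $y$, so $f$ is even in $h$. The bracket and its full gradient therefore vanish at $h=0$. By (7), its derivative of order $i\in\{0,1,2\}$ has norm at most $Cm\delta^{2-i}$ when $\|h\|\le2\delta$.

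The same bounds hold for $v_1v_2$ when $\|v\|\le2\delta$. Each derivative of a cutoff costs a factor $C/\delta$, so the product rule gives
$$
\|\nabla^iE\|\le Cm\delta^{2-i},\qquad i=0,1,2. \tag{8}
$$

*Step 2: Restoring convexity.* Define
$$
\Psi(p,q)=\chi\big((p-q)/\delta\big)E(p)+M\omega(p-q),\qquad
\omega(w)=\delta^2\Big(\sqrt{1+\|w\|^2/\delta^2}-1\Big).
$$
The first term of $\Psi$ also satisfies (8), and it is supported where $\|p-q\|\le2\delta$.

The function $\omega$ satisfies $\omega(0)=0$, $\|\nabla\omega\|\le\delta$ and $0\preceq\nabla^2\omega\preceq I$. When $\|w\|\le2\delta$, it also satisfies $\nabla^2\omega(w)\succeq5^{-3/2}I$. Taking $M$ to be a sufficiently large absolute multiple of $m$ therefore makes $\Psi$ convex in each argument. Moreover,
$$
\Psi(p,p)=E(p),\qquad|\Psi|\le Cm^2\delta,\qquad\|\nabla\Psi\|\le Cm\delta,\qquad\|\nabla^2\Psi\|\le Cm .
$$
Choose $c_0$ so small that $\delta=c_0/m^2$ gives $|\Psi|\le1$ and $\|\nabla\Psi\|\le1$.

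*Step 3: Restoring the zeros.* Set
$$
\varphi=H(\Gamma+\Psi-1).
$$
Part (a) follows from the properties of $H$ and the bound $|\Psi|\le1$. The gradient bound in (b) follows from (7). The Hessian is
$$
\nabla^2\varphi=H'\,\nabla^2(\Gamma+\Psi)+H''\,\nabla(\Gamma+\Psi)\nabla(\Gamma+\Psi)^\top .
$$
The first term has norm at most $Cm$. The second vanishes unless $\Gamma\le4$. At such a point, a step of length $m^{-1/2}$ against $\nabla\Gamma$ gives
$$
0\le4-m^{-1/2}\|\nabla\Gamma\|+C,
$$
by (7) and the nonnegativity of $\Gamma$. Thus $\|\nabla\Gamma\|^2\le Cm$ there, which completes (b).

For (c), if $\|h\|\le\delta$, then
$$
\varphi(p,p)=H\big(f(v,0)+2\chi(v/\delta)v_1v_2-1\big),
$$
which does not involve $h$. If also $\|v\|\le\delta$, then $U(v)=3-v_1$, $A(v)=2+v_2$ and $W(v)=0$. Hence $f(v,0)=12-4v_1+6v_2-2v_1v_2$, and
$$
\varphi(p,p)=H(11-4v_1+6v_2)=10-4v_1+6v_2 .\qquad∎
$$
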